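\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Consistency for the Profiled Gradient\\
in End-to-End Reserve Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen, Chao, Lu, and Jaillet learn the shape of a reserve uncertainty set with a
gradient estimator built from dispatch multipliers and a smoothed sample
quantile. Their main theorem states that this estimator converges in probability
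to the gradient of the smoothed profiled cost. This note gives a shorter,
self-contained proof under the same hypotheses. One observation handles both the
sampling error and the differentiation of the quantile: the root of an
increasing function lies between any two points at which the function has
opposite signs. The multiplier formula then follows because a duality gap is
minimized at the current shape. The proof needs no uniform law of large numbers,
implicit function theorem, or nonsmooth analysis. It gives almost sure
convergence and also applies to stationary ergodic samples.
\end{abstract}

\section{Introduction}

In robust economic dispatch, an uncertainty set for the forecast errors
determines how much reserve must be bought. \citet{shen2026} choose the shape of
this set by gradient descent on the dispatch cost, with the radius tied to the
shape through a coverage target. Their Theorem~5 shows that the gradient
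computed from a tuning sample is consistent.

Their proof rests on three pieces of machinery. A covering argument gives
locally uniform convergence of the smoothed distribution function, which is then
inverted. Implicit differentiation gives the derivative of the radius. Uniform
bounds on the multipliers, local Lipschitz continuity of the value function, and
the Danskin--Clarke theorem give the derivatives of the cost.

The theorem needs none of the three. The radius is the root of a monotone
equation, so it can be located by testing two points. This works whether the
equation is perturbed by sampling or by a change of shape. The profiled cost is
touched from below by an explicit function, so the two have the same gradient.

\subsection{Literature Review}

Three lines of earlier work bear on the argument.

\emph{A) Smoothed Quantiles and Shortfall Risk.}
\citet{liu2009} studied kernel estimators of quantile sensitivities, and
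\citet{pena2020} used the smoothed sample quantile in chance-constrained
programming. At fixed bandwidth this quantile has the form of a shortfall risk
with a bounded loss function. For shortfall risk, \citet{hu2018} expressed the
derivative as a ratio of expectations and analyzed its sample version.
\citet{hegde2021} and \citet{gupte2025} obtained error rates for estimators that
use two batches of samples. The closest work is \citet{shen2026}, which supplies
the model, the estimator, and the theorem. Its modulus-of-continuity estimate
for the kernel weights is reused here.

\emph{B) Monotone Equations.}
Proving that a root is consistent by checking two signs is a classical device
\citep{huber1964}; see also \citet[Lemma~5.10]{vaart1998}. Sign changes likewise
underlie Dini's proof of the scalar implicit function theorem. Versions of that
theorem without continuous differentiability appear in \citet{halkin1974} and
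\citet{oliveira2016}. Below, a single sign test serves both purposes.

\emph{C) Envelope Theorems.}
Reading off the derivative of a value function from a function that touches it
from below is the idea of \citet{benveniste1979} and of
\citet[Theorem~1]{milgrom2002}. Here it is applied after the radius has been
substituted, so the shape and radius derivatives of the cost are never computed
separately.

The individual devices are therefore known. What this note adds is their
combination into a direct proof, in which none of the results just cited is
assumed.

\subsection{Contribution and Organization}

\paragraph{Main contribution.}
\begin{itemize}
\item \textbf{An elementary proof.} Theorem~5 of \citet{shen2026} is proved in
full, including the existence of the limiting gradient. Beyond calculus, the
tools are the strong law of large numbers, dominated convergence, and one
separating hyperplane for strong duality.
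\item \textbf{A stronger conclusion.} The convergence is almost sure, and
independence of the sample can be replaced by stationarity and ergodicity.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:problem} recalls the estimator and the hypotheses.
Section~\ref{sec:results} states two gradient formulas and the consistency
theorem. Section~\ref{sec:discussion} compares the argument with the original.
Appendices~\ref{app:duality}--\ref{app:stat} contain the complete proofs.

\section{The Gradient Estimation Problem}
\label{sec:problem}

This section restates the setting of \citet{shen2026} in lighter notation. The
symbol $\vartheta\in\Theta\subseteq\R^p$ denotes a variable shape, and $\theta$
is the shape at which gradients are taken. These are ordinary gradients, so the
family of sets is understood to be defined on a ball around $\theta$.

\subsection{Dispatch Value and Its Dual}

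Let $\cU_\vartheta\subset\R^d$ be compact and convex, with the origin in its
interior, and let $s_\vartheta$ be its gauge. For exposure vectors
$w_1,\dots,w_m$, put $h_j(\vartheta):=\sup_{u\in\cU_\vartheta}\ip{w_j}{u}$. The
uncertainty set of radius $r>0$ is $r\,\cU_\vartheta$, whose support function at
$w_j$ is $r h_j(\vartheta)$. The robust dispatch cost is therefore
\[
V(\vartheta,r):=\inf\{f(x): x\in\cX,\ a_j(x)+r h_j(\vartheta)\le b_j
\text{ for all } j\}.
\]
Here $\cX$ is closed and convex, $f$ is convex with values in
$\R\cup\{+\infty\}$, and the $a_j$ are real convex functions. For $\mu\ge0$, the
Lagrange dual function is
\[
q(\mu;\vartheta,r):=c(\mu)+r\sum_j\mu_jh_j(\vartheta),\qquad
c(\mu):=\inf_{x\in\cX}\Big\{f(x)+\sum_j\mu_j\big(a_j(x)-b_j\big)\Big\}.
\]
Evaluating the expression in braces at feasible points gives weak duality,
$q(\mu;\vartheta,r)\le V(\vartheta,r)$. Write $\mu(r)$ for the maximizer of
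$q(\,\cdot\,;\theta,r)$ when it is unique.

\subsection{Smoothed Radius and Gradient Estimator}

Fix a level $\tau\in(0,1)$, a bandwidth $\varepsilon>0$, and a smoothing
function $\Phi$. Set $K(t):=\Phi(t/\varepsilon)$ and $k:=K'$. For $U\sim P$,
define
\[
F(\vartheta,r):=\E\,K\big(r-s_\vartheta(U)\big),\qquad
\rho(\vartheta):=\inf\{r:F(\vartheta,r)\ge\tau\},\qquad
J(\vartheta):=V\big(\vartheta,\rho(\vartheta)\big).
\]
Abbreviate $\rho_0:=\rho(\theta)$, $S:=s_\theta(U)$, and
$Y:=\nabla_\theta s_\theta(U)$. Let $\E_n$ denote the average over the tuning
sample $U_1,\dots,U_n$, and put
\[
F_n(r):=\E_nK(r-S),\qquad
\rho_n:=\inf\{r:F_n(r)\ge\tau\},\qquad
\gamma_n:=\frac{\E_n[k(\rho_n-S)\,Y]}{\E_n[k(\rho_n-S)]}.
\]
The estimator is
\begin{equation}\label{eq:estimator}
\boxed{\ g_n:=\sum_j\mu_j(\rho_n)\,
\big[\rho_n\nabla h_j(\theta)+h_j(\theta)\,\gamma_n\big].\ }
\end{equation}
The factor $1/\varepsilon$ in $k$ cancels in $\gamma_n$. Thus $g_n$ is exactly
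the estimator $\hat g_\varepsilon(\theta)$ in equation~(12) of \citet{shen2026},
and $J$ is their $J_{P,\varepsilon}$.

\subsection{Regularity Conditions}

In this notation, the hypotheses of the original theorem read as follows.
\begin{enumerate}
\item[(A1)] The $U_i$ are independent with common law $P$.
\item[(A2)] $\Phi$ is a distribution function whose derivative is bounded,
uniformly continuous, and everywhere positive. Almost surely,
$\vartheta\mapsto s_\vartheta(U)$ is $C^1$ and
$\norm{\nabla_\vartheta s_\vartheta(U)}\le M(U)$ for all $\vartheta$, where
$\E M(U)<\infty$.
\item[(A3)] $F(\theta,\cdot)$ increases strictly near $\rho_0$ and has a
positive derivative at $\rho_0$.
\item[(A4)] $V$ is differentiable at $(\theta,\rho_0)$. On a neighborhood of
this point, the dual maximizer is unique and continuous.
\item[(A5)] The gradients $r\nabla h_j(\vartheta)$ exist and are continuous near
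$(\theta,\rho_0)$.
\end{enumerate}
In particular, (A4) entails that $\rho_0>0$ and that $V$ is finite near
$(\theta,\rho_0)$. For a given sample, $(\theta,\rho_n)$ may fall outside the
neighborhood in (A4). The value assigned to $g_n$ in that case is immaterial,
since the proof shows that almost surely this happens only finitely often.

\section{Consistency by a Two-Point Sign Test}
\label{sec:results}

Under (A2), $K$ is continuous and increases strictly from $0$ to $1$. By bounded
convergence, the same holds for its averages $F(\vartheta,\cdot)$ and $F_n$. If
$G$ is any of these functions, its $\tau$-quantile $r_G$ is therefore the unique
solution of $G(r)=\tau$, and for $r\in\R$ and $\delta>0$,
\begin{equation}\label{eq:sign}
\boxed{\ G(r-\delta)<\tau<G(r+\delta)
\quad\Longleftrightarrow\quad |r_G-r|<\delta.\ }
\end{equation}
This test is used twice: once to differentiate the radius and once to estimate
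it.

\subsection{Derivative of the Radius}

Let $W:=k(\rho_0-S)$. This weight is bounded and positive, so
$\gamma:=\E[WY]/\E[W]$ is well defined.

\begin{proposition}[Radius Gradient]\label{prop:radius}
Under (A2), $\rho$ is differentiable at $\theta$, and
$\nabla\rho(\theta)=\gamma$.
\end{proposition}

\begin{proof}
Apply~\eqref{eq:sign} to $F(\theta+v,\cdot)$ with center $\rho_0+\ip{\gamma}{v}$
and half-width $\eta\norm{v}$. The two signs are computed in
Appendix~\ref{app:gradient}.
\end{proof}

Because the interval shrinks with $v$, the test yields differentiability
directly. Neither continuity of $\rho$ nor continuous differentiability of $F$
has to be established first.

\subsection{Derivative of the Profiled Cost}

\begin{proposition}[Profiled Gradient]\label{prop:profiled}
Under (A2), (A4), and (A5), $J$ is differentiable at $\theta$, and
\begin{equation}\label{eq:target}
\nabla J(\theta)=\sum_j\mu_j(\rho_0)\,
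\big[\rho_0\nabla h_j(\theta)+h_j(\theta)\,\gamma\big].
\end{equation}
\end{proposition}

\begin{proof}
With the multiplier held at $\mu(\rho_0)$, the duality gap has a minimum at
$\theta$. See Appendix~\ref{app:gradient}.
\end{proof}

In dispatch terms, \eqref{eq:target} is the product rule for the reserve
requirements $\rho(\vartheta)h_j(\vartheta)$, valued at the current shadow
prices.

\subsection{Main Consistency Result}

Formulas~\eqref{eq:estimator} and~\eqref{eq:target} are the same expression,
evaluated at $(\rho_n,\gamma_n)$ and at $(\rho_0,\gamma)$. It remains to show
that the first pair converges to the second.

\begin{theorem}[Strong Consistency]\label{thm:main}
Under (A1)--(A5), $g_n\to\nabla J(\theta)$ almost surely as $n\to\infty$, and
hence also in probability.
\end{theorem}

\begin{proof}
Apply~\eqref{eq:sign} to $F_n$ with center $\rho_0$ and half-width $\eta$, then
pass to the limit in the weights. See Appendix~\ref{app:stat}.
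\end{proof}

\begin{remark}\label{rem:ergodic}
The proof never invokes (A3), and from (A5) it uses only the existence of
$\nabla h_j(\theta)$. Condition (A1) enters only through the fact that
$\E_n\psi(U)\to\E\psi(U)$ almost surely for each integrable $\psi$. By
Birkhoff's ergodic theorem, this holds for every stationary ergodic sequence
with marginal law $P$. Theorem~\ref{thm:main} therefore holds for such sequences
as well.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the Original Proof}

Table~\ref{tab:compare} lists the ingredients of the proof in \citet{shen2026}
and what becomes of each. The appendices below also prove everything that is
needed from Lemmas~7, 10, and~11 of that paper, which are stated there without
proof.

\begin{table}[ht]
\caption{Ingredients of the Two Proofs}
\label{tab:compare}
\centering\small
\begin{tabular}{p{0.56\textwidth}p{0.36\textwidth}}
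\toprule
\textbf{Original proof} & \textbf{This proof}\\
\midrule
Uniform convergence by Lipschitz bounds, a grid, and a union bound (Step~1)
& Not needed\\[3pt]
Quantile inversion with a lower bound on the density (Step~2)
& Sign test~\eqref{eq:sign}\\[3pt]
Partial derivatives of $F$ and implicit differentiation (Lemmas~10--11)
& One expansion and the same sign test\\[3pt]
Uniform multiplier bounds, Lipschitz continuity of $V$, and the Danskin--Clarke
theorem (Proposition~2)
& A gradient vanishes at a minimum\\[3pt]
Modulus of continuity of the kernel and passage to the limit (Steps~3--4)
& Retained, along a fixed sample path\\[3pt]
Strong duality under Slater's condition (Lemma~7)
& Retained, and derived from (A4)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations and Extensions}

\textbf{Nonsmooth Points.} Proposition~2 of \citet{shen2026} also provides
Clarke subgradients where $V$ is not differentiable. Condition (A4) excludes
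such points from the consistency theorem, and this note does not treat them.

\textbf{Statistical Scope.} As in the original theorem, the shape and the
bandwidth are fixed, and no rate is claimed. Remark~\ref{rem:ergodic} allows
serial dependence. It does not by itself cover the simulations of
\citet{shen2026}, in which the error distribution varies with the time of day.

\section{Conclusion}

Consistency of the profiled gradient follows from monotonicity and duality.
Monotonicity locates the radius after a change of shape or of sample, and
duality supplies an explicit lower bound whose gradient is that of the cost.
Together they give the theorem of \citet{shen2026} with almost sure convergence.

\appendix

\section{Supporting Duality Lemma}
\label{app:duality}

Under the Slater condition that \citet{shen2026} impose on the dispatch model,
the next lemma is textbook strong duality, and a reader who grants this may skip
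it. The usual separation proof is included, with uniqueness of the multiplier in
the role of Slater's condition, to show that (A4) alone suffices. It uses the
following fact \citep[Section~11]{rockafellar1970}: if $A\subseteq\R^N$ is
nonempty and convex and $z$ is not an interior point of $A$, then some nonzero
linear functional $\ell$ satisfies $\ell\ge\ell(z)$ on $A$.

\begin{lemma}[No Duality Gap]\label{lem:gap}
Under (A4), $q(\mu(\rho_0);\theta,\rho_0)=V(\theta,\rho_0)$.
\end{lemma}

\begin{proof}
Suppress the arguments $(\theta,\rho_0)$, and write $\mu:=\mu(\rho_0)$ and
$e_j(x):=a_j(x)+\rho_0h_j(\theta)-b_j$. The set
\[
A:=\{(y,t)\in\R^m\times\R:\ y\ge e(x),\ t\ge f(x)\text{ for some }x\in\cX\}
\]
is nonempty and convex. It contains no point $(0,t)$ with $t<V$, so $(0,V)$ is
not an interior point. Separation gives $(\nu,\lambda)\ne0$ with
\[
\ip{\nu}{e(x)}+\lambda f(x)\ge\lambda V
\qquad\text{whenever $x\in\cX$ and $f(x)<\infty$}.
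\]
Moreover $(\nu,\lambda)\ge0$, because $A$ is closed under increasing any
coordinate. If $\lambda=0$, then $\nu\ne0$ and $q(\mu+\nu)\ge q(\mu)$, contrary
to uniqueness. Hence $\lambda>0$, and $V\le q(\nu/\lambda)\le q(\mu)\le V$.
\end{proof}

\section{Proofs of the Gradient Formulas}
\label{app:gradient}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
Fix $\alpha\in\R$ and put $r_\alpha(v):=\rho_0+\ip{\gamma}{v}+\alpha\norm{v}$.
Since $K$ and the score are differentiable, almost surely
\[
K\big(r_\alpha(v)-s_{\theta+v}(U)\big)
=K(\rho_0-S)+W\big(\ip{\gamma-Y}{v}+\alpha\norm{v}\big)+o(\norm{v})
\qquad (v\to0).
\]
By the mean value inequality, the remainder is at most
$2\norm{k}_\infty(\norm{\gamma}+|\alpha|+M(U))\norm{v}$ in absolute value.
Dominated convergence therefore allows us to take expectations. The definition
of $\gamma$ says that $\E[W(\gamma-Y)]=0$, so
\[
F\big(\theta+v,r_\alpha(v)\big)=\tau+\alpha\,\E[W]\,\norm{v}+o(\norm{v}).
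\]
Given $\eta>0$, take $\alpha=\pm\eta$. Since $\E[W]>0$, all sufficiently small
$v\ne0$ satisfy
$F(\theta+v,r_{-\eta}(v))<\tau<F(\theta+v,r_{\eta}(v))$. By~\eqref{eq:sign},
\[
|\rho(\theta+v)-\rho_0-\ip{\gamma}{v}|<\eta\norm{v}.
\]
As $\eta$ is arbitrary, $\rho$ is differentiable at $\theta$ with gradient
$\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:profiled}]
By (A4), Proposition~\ref{prop:radius}, and the chain rule, $J$ is
differentiable at $\theta$. Fix $\mu:=\mu(\rho_0)$. The function
\[
\vartheta\longmapsto
J(\vartheta)-c(\mu)-\sum_j\mu_j\,\rho(\vartheta)\,h_j(\vartheta)
\]
is nonnegative near $\theta$ by weak duality, and it is zero at $\theta$ by
Lemma~\ref{lem:gap}. It is differentiable at $\theta$, so its gradient there
vanishes. The product rule now gives~\eqref{eq:target}.
\end{proof}

\section{Proof of the Consistency Theorem}
\label{app:stat}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
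Consider the countably many integrable variables $W$, $WY$, $M(U)$, and
$K(\rho_0\pm\eta-S)$ for rational $\eta>0$. By the strong law of large numbers,
almost surely all their sample averages converge to their means. Fix a sample
path on which they do.

\textbf{Step 1 (Radius).}
For rational $\eta>0$ we have $F(\theta,\rho_0-\eta)<\tau<F(\theta,\rho_0+\eta)$.
Hence $F_n(\rho_0-\eta)<\tau<F_n(\rho_0+\eta)$ for all large $n$,
and~\eqref{eq:sign} gives $|\rho_n-\rho_0|<\eta$. Thus $\rho_n\to\rho_0$, and
$\mu(\rho_n)\to\mu(\rho_0)$ by (A4).

\textbf{Step 2 (Weights).}
Since $k$ is uniformly continuous,
$\delta_n:=\sup_t|k(\rho_n-t)-k(\rho_0-t)|\to0$. The numerator of $\gamma_n$ is
within $\delta_n\E_nM(U)$ of $\E_n[WY]$, and its denominator is within
$\delta_n$ of $\E_n[W]$. Hence $\gamma_n\to\E[WY]/\E[W]=\gamma$.

Substituting these limits in~\eqref{eq:estimator} gives the right side
of~\eqref{eq:target}, which is $\nabla J(\theta)$.
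\end{proof}

\end{document}
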